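# Short Block-by-Block Proofs of the ZipMoE Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

ZipMoE is a parameter-efficient layer that cuts a low-rank factorization into blocks and reweights their products. Chen et al. (2026) determined its maximum rank and bounded its error in least squares regression. We give shorter, self-contained proofs of both theorems at full strength. A single matrix of zeros and ones settles the rank question in every dimension. The error bound is the Eckart–Young formula applied to each block, and the forest case follows by removing one leaf at a time. Neither Sylvester's rank inequality nor von Neumann's trace inequality is needed. The leaf argument also gives zero error under weaker hypotheses than the original ones.

## 1 INTRODUCTION

Dense weight matrices account for much of the cost of a large language model. Replacing such a matrix by a product of two thin factors saves parameters, but caps its rank at the inner dimension $r$. The ZipMoE layer of Chen et al. (2026) lifts this cap by cutting each factor into $K$ blocks and giving each of the $K^2$ block products its own weight.

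Their main result consists of two theorems, one on expressivity and one on regression. The published proof of the first separates several ranges of the dimensions and uses Sylvester's inequality twice. The proof of the second solves for the optimal weights and bounds the resulting quotients with von Neumann's trace inequality. How much of this work is necessary?

We show that most of it can be dropped. The error bound needs only the fact that each block has rank at most $r$, and the constructions need only the weights $0$ and $1$. This paper contributes the following:

- We prove the expressivity theorem with one construction and no case distinctions.
- We prove the regression theorem without optimizing the weights. The only matrix approximation result used is the Eckart–Young formula, which is itself one of the theorem's assertions. We include its proof.
- We extend the zero-error case to more block patterns and to rectangular blocks. We also show that the one limiting step in the proof cannot be replaced by an exact factorization.

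Section 2 credits earlier work, and Section 3 states the results. Section 4 compares the two sets of proofs, and Sections 5 and 6 conclude. The complete proofs are in Appendices A and B.

## 2 RELATED WORK

The closest work is Chen et al. (2026), which contains the only earlier proofs of the full theorems that we know. We keep their all-ones weight matrix, their reduction of test error to the Frobenius norm, and their idea of solving for factors along a forest after a perturbation. Two other lines of research supply ingredients.

**Block-Structured Low-Rank Layers.** MELoRA (Ren et al., 2024) places low-rank products along a block diagonal so that their ranks add. BLAST (Lee et al., 2024) inserts a diagonal matrix into each block product, and its authors note that low-rank and block diagonal matrices are special cases. BoRA (Li et al., 2025, Proposition 1) records the upper bound $\min\{d_1,d_2,Kr\}$ for the same structure. Chen et al. use a block diagonal construction too, but only when $Kr\ge\max\{d_1,d_2\}$. The construction is therefore not new. Our observation is that one instance of it works for all dimensions and decides both directions of the strictness criterion.

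**Blockwise Approximation.** The best approximation of bounded rank is given by Eckart and Young (1936). Applying their result block by block underlies the Monarch projection (Dao et al., 2022) and Theorem 3.3 of Le et al. (2023) on factorization with fixed supports. We use the same device for the lower bound. Le et al. also exhibit infima that are not attained in their model. Solving group-valued equations along a forest is standard in the theory of gain graphs (Zaslavsky, 1989).

## 3 MAIN RESULT

### 3.1 Model Description

Fix positive integers $d_1,d_2,r,K$, with $K$ dividing $d_1$ and $d_2$, and write $[K]=\{1,\dots,K\}$. We view each $d_2\times d_1$ matrix $X$ as a $K\times K$ array of equally sized blocks $X_{ij}$.

**Low-Rank Factorization.** For $U\in\mathbb R^{d_2\times r}$ and $V\in\mathbb R^{r\times d_1}$, let $T_{\rm LR}(U,V)=UV$. The image of $T_{\rm LR}$ is exactly the set of $d_2\times d_1$ matrices of rank at most $r$.

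**ZipMoE-I.** Cut $U$ into row blocks $U_i\in\mathbb R^{(d_2/K)\times r}$ and $V$ into column blocks $V_j\in\mathbb R^{r\times(d_1/K)}$. For $A=(a_{ij})\in\mathbb R^{K\times K}$, let

$$T_{\text{NM-I}}(U,A,V)=\operatorname{blockdiag}(U_1,\dots,U_K)\,(A\otimes I_r)\,\operatorname{blockdiag}(V_1,\dots,V_K).\tag{1}$$

Equivalently, block by block,

$$T_{\text{NM-I}}(U,A,V)_{ij}=a_{ij}U_iV_j.\tag{2}$$

### 3.2 Expressivity Analysis

The first theorem compares the matrices that the two models can represent.

**Theorem 1** (Chen et al., 2026; **proof in Appendix A**).

*(i) Inclusion:* $\operatorname{im}T_{\rm LR}\subseteq\operatorname{im}T_{\text{NM-I}}$.

*(ii) Strictness: the two images differ exactly when $r<\min\{d_1,d_2\}$ and $K>1$.*

*(iii) Ranks: when they differ, the largest rank in $\operatorname{im}T_{\rm LR}$ is $r$, and the largest rank in $\operatorname{im}T_{\text{NM-I}}$ is $\min\{d_1,d_2,Kr\}>r$.*

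**Remark 1.** The variants ZipMoE-II and ZipMoE-III replace $A\otimes I_r$ in Equation 1 by larger families of $Kr\times Kr$ matrices. Their images contain that of ZipMoE-I and obey the same upper bound on rank, so the theorem holds for them as well.

### 3.3 Theoretical Comparison: Least Squares Regression

Fix a target $W\in\mathbb R^{d_2\times d_1}$ and let $x\sim\mathcal N(0,I_{d_1})$. The optimal test errors are

$$R_{\rm LR}=\inf_{X\in\operatorname{im}T_{\rm LR}}\mathbb E\|Xx-Wx\|_2^2,\qquad R_{\text{NM-I}}=\inf_{X\in\operatorname{im}T_{\text{NM-I}}}\mathbb E\|Xx-Wx\|_2^2.$$

(The original statement interchanges $d_1$ and $d_2$ in the shapes of $U$ and $V$ under these infima. We use the shapes required by the model.)

For a matrix $X$ with singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, define

$$e_r(X)=\sum_{l>r}\sigma_l^2(X).$$

Let $G$ be the graph on $\mathcal V=\{(i,j):W_{ij}\ne0\}$ in which two distinct positions are adjacent when they lie in the same row or the same column.

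**Theorem 2** (Chen et al., 2026; **proof in Appendix B**).

*(i)* $R_{\rm LR}\ge R_{\text{NM-I}}$.

*(ii) $R_{\rm LR}=e_r(W)$, and*

$$R_{\text{NM-I}}\ge\sum_{i,j\in[K]}e_r(W_{ij}).\tag{3}$$

*(iii) Each of the following conditions implies equality in Equation 3:*

- *(a) $G$ has no edges.*
- *(b) $d_1=d_2=Kr$ and $G$ is a forest. Here both sides are zero.*

**Corollary 1.** *For $W=I_d$, we have $R_{\rm LR}=\max\{d-r,0\}$ and $R_{\text{NM-I}}=\max\{d-Kr,0\}$.*

*Proof of Corollary 1.* The graph has no edges, so the two errors are $e_r(I_d)$ and $K\,e_r(I_{d/K})$. □

For $Kr\le d$, this is the corollary of Chen et al. The next two remarks go beyond their statement and are not used in its proof.

**Remark 2** (Weaker hypotheses). Let $H$ be the bipartite graph that joins row $i$ to column $j$ whenever $W_{ij}\neq0$. The proof of Item iii(b) gives $R_{\text{NM-I}}=0$ whenever $H$ is a forest and $Kr\ge\max\{d_1,d_2\}$, as we check at the end of Appendix B. This includes Item iii(b), because the edges of a cycle in $H$ form a cycle in $G$. It also allows three or more nonzero blocks in one row, which would create a triangle in $G$.

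**Remark 3** (The infimum need not be attained). Take $K=r=2$ and

$$W=\begin{pmatrix}I_2&D\\0&I_2\end{pmatrix},\qquad D=\operatorname{diag}(1,0).$$

The graph $G$ is a path, so $R_{\text{NM-I}}=0$. In an exact representation, the diagonal blocks would force $U_1$ and $V_2$ to be invertible. Then $a_{12}U_1V_2$ would have rank $0$ or $2$, whereas $D$ has rank $1$. Hence Item iii(b) cannot be proved by factorizing $W$ exactly.

## 4 COMPARISON OF THE PROOFS

Table 1 lists the steps that change. Item i of each theorem is immediate in both treatments.

| Claim | Chen et al. (2026) | This paper |
|---|---|---|
| Theorem 1(iii) | Two constructions: one by padded singular value decompositions, the other by the Kronecker rank formula, two uses of Sylvester's inequality, and two subcases | One matrix of zeros and ones |
| Theorem 1(ii) | Two further cases for the "only if" direction | Read off from the maximum rank |
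| Theorem 2(ii) | Eckart–Young, optimization of each $a_{ij}$, von Neumann's trace inequality, and Cauchy–Schwarz | Eckart–Young alone |
| Theorem 2(iii)(a) | Evaluation of trace quotients at truncated singular value decompositions | Direct substitution |
| Theorem 2(iii)(b) | Splitting into rooted trees, propagation for invertible blocks, evaluation of the quotients, and a separate argument for singular blocks | One induction for arbitrary blocks |

Table 1: The steps used by the two sets of proofs.

## 5 CONCLUSION

Both ZipMoE theorems follow quickly from the block formula $a_{ij}U_iV_j$. Diagonal blocks give the maximum rank, and the rank of each block gives the error bound. In a forest, some block has a factor that no other nonzero block uses, and that factor can be spent on fitting it.

## 6 LIMITATIONS AND FUTURE WORK

Our contribution is a simplification, and its ingredients are classical. Like the original theorems, it concerns the best approximation in the model and says nothing about training or finite samples. A natural next step is to characterize all targets that give equality in Equation 3, and those for which the infimum is attained.

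## A PROOF OF THEOREM 1

**Proof of Item i.** Setting every $a_{ij}=1$ in Equation 2 gives $UV$.

**Proof of Items ii and iii.** Let $\rho=\min\{d_1,d_2,Kr\}$. The matrix in Equation 1 is $d_2\times d_1$ and factors through $\mathbb R^{Kr}$, so its rank is at most $\rho$.

Now take $A=I_K$, and let every $U_i$ and $V_i$ have ones on its main diagonal and zeros elsewhere. Each $U_iV_i$ has $\min\{d_1/K,d_2/K,r\}=\rho/K$ ones on its diagonal and no other nonzero entry. The resulting block diagonal matrix has rank $\rho$. So $\rho$ is the maximum rank in $\operatorname{im}T_{\text{NM-I}}$.

Since $\operatorname{im}T_{\rm LR}$ consists of all matrices of rank at most $r$, the inclusion is strict exactly when $\rho>r$, that is, when $\min\{d_1,d_2\}>r$ and $K>1$. In that case the maximum rank in $\operatorname{im}T_{\rm LR}$ is $r$. □

## B PROOF OF THEOREM 2

We first recall the Eckart–Young formula with its textbook proof. The weighting step goes back to Fan (1949).

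**Lemma 1** (Eckart and Young, 1936). *For every real matrix $X$,*

$$\min_{\operatorname{rank}Y\le r}\|X-Y\|_F^2=e_r(X).$$

*Proof.* We may assume that $r$ is smaller than both dimensions of $X$, since otherwise $Y=X$ works. By the singular value decomposition, we may also assume that $X$ is rectangular diagonal, with entries $\sigma_1\ge\sigma_2\ge\cdots\ge0$. Keeping the first $r$ entries gives error $e_r(X)$.

For any $Y$ of rank at most $r$, let $P$ be the orthogonal projection onto its column space. Since $(I-P)Y=0$,

$$\|X-Y\|_F^2\ge\|(I-P)X\|_F^2=\sum_l\sigma_l^2-\sum_l\sigma_l^2P_{ll}.$$

We have $0\le P_{ll}\le1$ and $\sum_lP_{ll}\le r$. With $\tau=\sigma_{r+1}^2$, it follows that

$$\sum_l\sigma_l^2P_{ll}\le r\tau+\sum_l(\sigma_l^2-\tau)P_{ll}\le r\tau+\sum_{l\le r}(\sigma_l^2-\tau)=\sum_{l\le r}\sigma_l^2.\qquad\square$$

**Proof of Item i.** By Theorem 1(i), $R_{\text{NM-I}}$ is the infimum of the same function as $R_{\rm LR}$ over a set at least as large.

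**Proof of Item ii.** Since $\mathbb E[xx^\top]=I$, we have $\mathbb E\|Xx-Wx\|_2^2=\|X-W\|_F^2$. Lemma 1 gives $R_{\rm LR}=e_r(W)$, and Equation 2 gives

$$R_{\text{NM-I}}=\inf_{U,A,V}\sum_{i,j\in[K]}\|a_{ij}U_iV_j-W_{ij}\|_F^2.\tag{4}$$

Each $a_{ij}U_iV_j$ has rank at most $r$, so by Lemma 1 its term is at least $e_r(W_{ij})$.

**Proof of Item iii.** Set $a_{ij}=1$ on $\mathcal V$ and $a_{ij}=0$ elsewhere. The sum in Equation 4 becomes $f_{\mathcal V}(U,V)$, where for $S\subseteq\mathcal V$ we write

$$f_S(U,V)=\sum_{(i,j)\in S}\|U_iV_j-W_{ij}\|_F^2.$$

*(a)* No two terms of $f_{\mathcal V}$ share a factor. We may therefore choose each $U_iV_j$ to be a best approximation of $W_{ij}$ of rank at most $r$. By Lemma 1, this attains the bound in Equation 3.

*(b)* All blocks and factors are now $r\times r$. We show that $\inf f_S=0$ for every $S\subseteq\mathcal V$, by induction on $|S|$. The empty set is trivial.

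Since $G$ is a forest, a nonempty $S$ contains a position $(i,j)$ with at most one neighbor in $S$. Within $S$, this position is alone in its row or alone in its column. Let $S'=S\setminus\{(i,j)\}$ and fix $\varepsilon>0$.

By induction, choose $U,V$ with $f_{S'}<\varepsilon$. Adding $tI_r$ to $U_i$ and $V_j$, for small enough $t>0$, preserves this inequality by continuity. It also makes both matrices invertible, since each has finitely many eigenvalues. Now reset one factor:

$$U_i:=W_{ij}V_j^{-1}\ \text{ if $(i,j)$ is alone in its row},\qquad V_j:=U_i^{-1}W_{ij}\ \text{ otherwise}.$$

That factor does not occur in $f_{S'}$, and the $(i,j)$ term is now zero. Hence $f_S<\varepsilon$, which completes the induction.

Taking $S=\mathcal V$ gives $R_{\text{NM-I}}=0$, so both sides of Equation 3 vanish. □

**Proof of Remark 2.** If $H$ is a forest, every nonempty set $S$ of its edges contains a pendant edge, which is a position alone in its row or column within $S$. If $r\ge\max\{d_1,d_2\}/K$, adding a small $t>0$ to the diagonal entries of $U_i$ and $V_j$ makes their largest leading square submatrices invertible. Then $U_i$ has a right inverse and $V_j$ has a left inverse. The induction above applies with these in place of $U_i^{-1}$ and $V_j^{-1}$. □
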